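# Sharp Limits of Temporal-Difference Value Estimation via Ensemble Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble methods in Temporal-Difference (TD) learning correct the overestimation bias of Q-Learning by letting each member's target depend on the other members. Unbiased Soft Q-Learning (UQL) does this through a temperature. Its convergence analysis covers tables, where the members eventually agree. With function approximation they keep disagreeing, and classical theory gives only a sufficient condition for convergence, namely contraction. In this paper, we prove a converse. Take a symmetric, piecewise smooth, non-polynomial target rule with Lipschitz constant $L$, and a discount factor $\gamma$. Approximate fixed points can be found in polynomial time if $\gamma L\le1$. Apart from one explicit family of two-member rules, finding them is PPAD-hard if $\gamma L>1$, even for state aggregation. A second sharp threshold decides whether fixed points are accurate. For $K$ members, we deduce that UQL is PPAD-complete when $\gamma>1/K$. We also show that the largest fraction of the bias that any temperature schedule can remove efficiently in the worst case is $\min\{1,(1-\gamma)/(2\gamma(K-1))\}$, unless PPAD is tractable. Finally, the greedy value of the ensemble mean is the only symmetric unbiased target that is a non-expansion.

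## 1 Introduction

TD methods learn values by regressing on targets built from their current estimates. In Q-Learning the target is a maximum over actions, which turns the errors of a function approximator into overestimation (Thrun & Schwartz, 1993). Many remedies replace this maximum. They include Double Q-Learning (van Hasselt, 2010), soft updates (Fox et al., 2016) and Maxmin Q-Learning (Lan et al., 2020).

Building on Fox (2019), Liang et al. (2021) proposed UQL. Each ensemble member applies a soft maximum to its own values, at a temperature that cancels the ensemble's average overestimation. The method is designed for function approximation but analyzed only for tables. Its authors ask for better unbiased targets, and ask why the plain ensemble mean already works so well. The mean target was later developed by Liang et al. (2022).

Classical theory covers targets that are non-expansions in the maximum norm (Littman & Szepesvári, 1996), combined with averaging approximators such as state aggregation (Gordon, 1995; Tsitsiklis & Van Roy, 1996). Beyond non-expansions, particular failures are known. The Boltzmann operator can have several fixed points (Asadi & Littman, 2017), and so can Double Q-Learning under a noise model (Ren et al., 2021). Such examples leave open whether a better algorithm could find a fixed point. PPAD-hardness is known for stationary equilibria of general-sum stochastic games (Daskalakis et al., 2023; Jin et al., 2023). We show that it arises with one agent and one reward function, from the choice of target alone.

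We make the following contributions:

- We prove a dichotomy: a target rule is tractable if $\gamma L\le 1$ and PPAD-hard otherwise (Theorem 4.1).
- We find the threshold at which a rule loses every approximation guarantee. This result needs no complexity assumption (Theorem 4.2).
- We place UQL relative to both thresholds, and determine how much bias any temperature schedule can remove (Corollary 5.2, Theorem 5.3).
- We characterize the ensemble mean as the only symmetric unbiased non-expansion, with a quantitative version (Theorem 5.4).

## 2 Preliminaries

We fix $A\ge2$ actions, $K\ge1$ members and a rational discount factor $\gamma\in(0,1)$. The symbol $\|\cdot\|$ denotes the maximum norm. State spaces are finite. Transition probabilities may sum to less than one, in which case the missing mass ends the episode.

The ensemble's estimates at a state form a matrix $X=Q(s)\in\mathbb R^{K\times A}$ with rows $X_i=Q^{(i)}(s,\cdot)$. A **target rule** is a map $F:\mathbb R^{K\times A}\to\mathbb R^K$, where $F_i(X)$ is the next-state value used by member $i$. We require two properties:

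- *Symmetry:* permuting the rows permutes the outputs.
- *Shift equivariance:* $F(X+c)=F(X)+c$ for every scalar $c$.

The Lipschitz constant of $F$ in the maximum norm is $L\in[1,\infty]$.

An **instance** gives each member a reward $r_i$ and a kernel $p_i$. Its Bellman operator is
$$\mathcal B_F[Q]^{(i)}(s,a)=r_i(s,a)+\gamma\sum_{s'}p_i(s'|s,a)\,F_i(Q(s')).$$
In an **aggregation instance** there is a single Markov Decision Process (MDP) $(r,p)$, and each member has its own partition of the states. Then $r_i=\Pi_ir$ and $p_i=\Pi_ip$, where $\Pi_i$ averages uniformly over each cell. This is the least-squares fit of a piecewise constant function to the TD targets, when all members sample states uniformly.

Write $v(X)=\max_a\frac1K\sum_iX_{i,a}$. Following Liang et al. (2021), we call a rule **unbiased** if
$$\frac1K\sum_iF_i(X)=v(X)\qquad\text{for all }X.\tag{1}$$
The mean target $F_i=v$ is unbiased. Independent Q-Learning, $F_i=\max_aX_{i,a}$, exceeds $v$ on average by the Jensen gap
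$$J(X)=\frac1K\sum_i\max_aX_{i,a}-v(X).$$

The mellowmax of a row is $\operatorname{mm}_\beta(x)=\beta^{-1}\log\big(\frac1A\sum_ae^{\beta x_a}\big)$. It increases from the mean of $x$ at $\beta=0$ to its maximum at $\beta=\infty$. UQL solves $\frac1K\sum_i\operatorname{mm}_\beta(X_i)=v(X)$ for $\beta\in[0,\infty]$. It then uses $F_i=\operatorname{mm}_{\kappa\beta}(X_i)$, with a correction constant $\kappa\in(0,1]$.

We use four further terms for a rule.

- It is **regular** if it is locally Lipschitz, is $C^2$ on an open set of full measure, and has some output that is not a polynomial along some axis-parallel line.
- It is **bounded** if $\|F(X)\|\le\|X\|$.
- It is **member-wise** if adding a constant to row $j$ adds it to $F_j$ and changes no other output. Such rules carry each member's own value level backward, which matters for uncertainty estimation (Ghasemipour et al., 2022).
- It is **antagonistic** if $K=2$ and $F_1$ is nondecreasing in $X_1$ and nonincreasing in $X_2$.

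A member-wise rule with $L>1$ is never antagonistic. Otherwise $F_1$ would be monotone in $X_2$ and invariant under its shifts, hence independent of it. A monotone, shift-equivariant function has $L=1$.

In statements about running time, $F$ is fixed and can be evaluated to any precision in polynomial time. PPAD is the class of search problems for which computing Brouwer fixed points is complete (Papadimitriou, 1994). PPAD-hard problems are believed to have no polynomial-time algorithm.

## 3 Why Disagreement Matters

At a fixed temperature the soft update is a contraction. In UQL, however, the temperature depends on all members, so a change in one member moves the targets of the others. Tabular members face the same Bellman equation, and this feedback fades as they come to agree.

Members with different approximators face different equations. Even with a shared MDP and a shared sampling distribution, these equations can be essentially arbitrary.

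**Lemma 3.1.** *Let $N\ge1$ and $g=\gamma N/(N+1)$. Given an instance on $S_0$ with discount $g$, there is an aggregation instance with discount $\gamma$ on $S_0\cup(S_0\times[K]\times[N])$ that has the same Bellman equations on $S_0$. All its transitions lead into $S_0$.*

*Proof.* Let each $s\in S_0$ terminate with a reward $r^0(s,a)$ of our choice, zero by default. Give the state $(s,i,k)$ the kernel $p_i(\cdot|s,a)$ and the reward $r_i+(r_i-r^0)/N$. Member $i$ groups $s$ with the $N$ states $(s,i,k)$ and leaves all remaining states as singletons. The averages over this cell are $r_i$ and $Np_i/(N+1)$. ∎

## 4 Learning with an Ensemble of Approximators

### 4.1 Finding a Fixed Point

The **fixed-point problem** with parameters $(b,\varepsilon)$ takes a rational instance that is promised to have a fixed point of norm at most $b$. It asks for $Q$ with $\|Q\|\le3b$ and $\|\mathcal B_F[Q]-Q\|\le\varepsilon$.

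**Theorem 4.1.** *Let $F$ be a target rule.*

1. *If $\gamma L\le1$, the fixed-point problem is solvable in time polynomial in the instance size, $b$ and $1/\varepsilon$. If $\gamma L<1$, value iteration converges geometrically to a unique fixed point.*
2. *Suppose that $\gamma L>1$, and that $F$ is regular and not antagonistic. There is a constant $b_0$ such that, for each $b\ge b_0$, the problem is PPAD-hard for some constant $\varepsilon>0$. This holds for aggregation instances with rewards bounded by $b_0$.*

*Proof.* See Appendix A. ∎

For a bounded continuous rule, a fixed point exists by Brouwer's theorem. Moreover, every $\varepsilon$-fixed point has norm at most $(\max_i\|r_i\|+\varepsilon)/(1-\gamma)$. The promise and the norm constraint can then be dropped. Finding an approximate fixed point of an efficiently computable Lipschitz self-map of a cube is in PPAD (Etessami & Yannakakis, 2010). For bounded Lipschitz rules, part 2 therefore gives PPAD-completeness.

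### 4.2 Accuracy of the Fixed Point

The representation error of an aggregation instance is $\eta=\max_i\|\Pi_iQ^*-Q^*\|$. The fixed point of ordinary Q-Learning is within $\eta/(1-\gamma)$ of $Q^*$. To see which rules keep such a guarantee, define the disagreement $D(X)=\max_{a,i,j}(X_{i,a}-X_{j,a})$. Let $\lambda^-,\lambda^+\ge0$ be the least constants such that
$$\max_a\min_jX_{j,a}-\lambda^-D(X)\ \le\ F_i(X)\ \le\ \max_a\max_jX_{j,a}+\lambda^+D(X)\tag{2}$$
for all $X$ and $i$. Either constant is infinite if no finite value works. Put $\Lambda=1+\lambda^-+\lambda^+$.

**Theorem 4.2.** *Let $F$ be a target rule, not necessarily continuous.*

1. *If $\gamma\Lambda<1$, every fixed point of an aggregation instance satisfies $\|Q^{(i)}-Q^*\|\le2\eta/(1-\gamma\Lambda)$.*
2. *Suppose that $\gamma\Lambda>1$ and $F(tX)=tF(X)$ for all $t>0$. There is a constant $\Delta>0$ with the following property. For every $\eta\in(0,\frac12)$, some aggregation instance with $O(\log(1/\eta))$ states, rewards in $[-1,1]$ and representation error at most $\eta$ has a unique fixed point. At one of its states, every greedy action of every member is $\Delta$-suboptimal under $Q^*$.*

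*Proof.* See Appendix B. ∎

Thus a homogeneous rule is accurate at every discount factor exactly when it lies between the Maxmin target and the largest entry of the ensemble.

## 5 Unbiased Value Estimation

### 5.1 The Unbiased Soft Update

**Lemma 5.1.** *For $K\ge2$ and $\kappa\in(0,1]$, the UQL rule is regular, Lipschitz, bounded, member-wise and positively homogeneous. It satisfies*
$$L\ge1+2(K-1)\Big(1-\frac1A\Big),\qquad\Lambda\ge1+\Big(1-\frac1K\Big)\Big(1-\frac1A\Big).$$
*For $\kappa=1$ it also satisfies $L\le2K-1$.*

*Proof.* See Appendix C. ∎

**Corollary 5.2.** *For all $K,A\ge2$ and $\kappa\in(0,1]$, finding an approximate fixed point of UQL is PPAD-complete if $\gamma>1/K$. If $\gamma>4/5$, arbitrarily small representation error can cause a constant policy loss. For $\kappa=1$, UQL is a contraction if $\gamma<1/(2K-1)$, and is PPAD-complete for every larger $\gamma$ once $A$ is large enough.*

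The Atari experiments of Liang et al. (2021) use $K=5$ and $\gamma=0.99$, which lies beyond both thresholds.

### 5.2 Using a Different Temperature Schedule

One might hope to avoid this hardness with temperatures that depend on the member, on the training history, or on a global computation. We now allow all of these.

A **soft ensemble** is a pair $(Q,V)$ in which each $V^{(i)}(s)$ is the mellowmax of $Q^{(i)}(s,\cdot)$ at some $\beta_i(s)\in[0,\infty]$. Equivalently, $V^{(i)}(s)$ lies between the mean and the maximum of that row. The ensemble **removes a fraction $c$** of the bias, to tolerance $\varepsilon$, if for all $i$ and $s$
$$\|Q^{(i)}-r_i-\gamma p_iV^{(i)}\|\le\varepsilon,\qquad\Big|\frac1K\sum_jV^{(j)}(s)-v(Q(s))\Big|\le(1-c)J(Q(s))+\varepsilon.\tag{3}$$
Such an ensemble always exists, since a fixed point of UQL with $\kappa=1$ qualifies for every $c\le1$.

**Theorem 5.3.** *Let $K\ge2$, let $c\in(0,1]$ be rational, and put*
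$$c^*=\frac{1-\gamma}{2\gamma(K-1)}.$$
*Consider instances with bounded rewards. If $c\le c^*$, a soft ensemble satisfying (3) can be found in time polynomial in the instance size and $1/\varepsilon$. If $c>c^*$, there are constants $A$ and $\varepsilon>0$ for which finding one is PPAD-hard, even for aggregation instances.*

*Proof.* See Appendix D. ∎

For $K=5$ and $\gamma=0.99$, the limit is $c^*=1/792$.

### 5.3 The Ensemble Mean

The mean target has $L=\Lambda=1$, so it is convergent and accurate at every discount factor. No other unbiased rule has $L=1$.

**Theorem 5.4.** *Every unbiased target rule with $L<\infty$ satisfies*
$$\frac1K\sum_i|F_i(X)-v(X)|\le2(L-1)\,\|X-v(X)\|.$$
*In particular, $L=1$ forces $F_i=v$. If the rule is member-wise and $K\ge2$, then $L\ge4/3$.*

*Proof.* See Appendix E. ∎

Combine this with Theorem 4.1. A regular, non-antagonistic, unbiased rule is PPAD-hard unless its outputs stay, on average, within $\frac{2(1-\gamma)}{\gamma}\|X-v(X)\|$ of the mean target. For $K\ge2$, every regular, unbiased, member-wise rule is PPAD-hard when $\gamma>3/4$.

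## 6 Other Next-State Operators

**Boltzmann softmax.** Theorem 4.1 also applies to a single table. Take $K=1$, $A=2$ and a fixed $\beta>0$. The Boltzmann average of $(m+d,m-d)$ is $m+d\tanh(\beta d)$. Its gradient has $\ell_1$ norm $\max\{1,|\tanh y+y\operatorname{sech}^2y|\}$, where $y=\beta d$. This is largest when $y\tanh y=1$, where it equals $|y|\approx1.1997$. So the two-action Boltzmann Bellman equation is tractable up to $\gamma=1/|y|\approx0.8336$ and PPAD-complete above it.

**Double Q-Learning.** Here $K=2$ and $F_1=X_{2,a_1}$, where $a_1$ is the first maximizer of $X_1$. Clearly $\lambda^+=0$. Also $F_1\ge\max_aX_{1,a}-D(X)$, so $\lambda^-\le1$. The rows $X_1=0$ and $X_2=(-1,0,\dots,0)$ give equality. Hence $\Lambda=2$, and the accuracy threshold is $\gamma=1/2$. The same computation applies to the clipped target $F_1=\min_jX_{j,a_1}$ of Fujimoto et al. (2018).

**An ordered ensemble.** If we give up symmetry, we can use
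$$F_k(X)=\max_a\sum_{i\le k}X_{i,a}-\max_a\sum_{i<k}X_{i,a}.$$
Similar increments, taken over iterations, appear in mirror descent value iteration (Kozuno et al., 2022). The sum over $k$ telescopes, so (1) holds. The map is also member-wise, and
$$|F_k(X)-F_k(Y)|\le\|X_k-Y_k\|+2\sum_{i<k}\|X_i-Y_i\|.$$
In the norm $\max_k\tau^k\|Q^{(k)}\|$, its Bellman operator has Lipschitz constant at most $\gamma(1+2\tau/(1-\tau))$. This is below one for small $\tau>0$, so value iteration converges for every $\gamma<1$.

Each $F_k$ lies between the minimum and maximum of $X_k$. It is therefore a mellowmax at some $\beta\in[-\infty,\infty]$. This shows that Theorem 4.1 needs symmetry, and that Theorem 5.3 needs nonnegative temperatures.

## 7 Discussion and Future Work

Two numbers, both defined at a single state, describe an ensemble target under function approximation. The constant $L$ decides whether its fixed points can be found, and $\Lambda$ decides whether they are accurate. UQL fails both tests at the discount factors used in practice. The mean target removes the same bias and passes both.

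These are worst-case statements about fixed points, and "unbiased" has the specific meaning (1). They do not predict that UQL fails on a given benchmark. The constants in our reductions deteriorate near the thresholds, and Theorem 5.3 may need many actions. It would be useful to know the corresponding thresholds for randomly drawn approximators. Classifying antagonistic and asymmetric rules also remains open.

## References

- K. Asadi and M. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
- M. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.
- C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022.
- K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
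- R. Fox. Toward provably unbiased temporal-difference value estimation. *NeurIPS OPTRL workshop*, 2019.
- R. Fox, A. Pakman and N. Tishby. Taming the noise in reinforcement learning via soft updates. *UAI*, 2016.
- S. Fujimoto, H. van Hoof and D. Meger. Addressing function approximation error in actor-critic methods. *ICML*, 2018.
- S. K. S. Ghasemipour, S. Gu and O. Nachum. Why so pessimistic? Estimating uncertainties for offline RL through ensembles, and why their independence matters. *NeurIPS*, 2022.
- G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.
- Y. Jin, V. Muthukumar and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. *ITCS*, 2023.
- T. Kozuno et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.
- Q. Lan, Y. Pan, A. Fyshe and M. White. Maxmin Q-learning: controlling the estimation bias of Q-learning. *ICLR*, 2020.
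- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- L. Liang, Y. Xu, S. McAleer, D. Hu, A. Ihler, P. Abbeel and R. Fox. Temporal-difference value estimation via uncertainty-guided soft updates. arXiv:2110.14818, 2021.
- L. Liang et al. Reducing variance in temporal-difference value estimation via ensemble of deep networks. arXiv:2209.07670, 2022.
- M. Littman and C. Szepesvári. A generalized reinforcement-learning model: convergence and applications. *ICML*, 1996.
- C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*, 1994.
- Z. Ren, G. Zhu, H. Hu, B. Han, J. Chen and C. Zhang. On the estimation bias in double Q-learning. arXiv:2109.14419, 2021.
- S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.
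- J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.
- H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.

## A Proof of the Dichotomy

The tractable case follows from damped iteration. For the hard case, we show that acyclic instances can approximate any continuous function at a tiny amplitude. The inequality $\gamma L>1$ then lets us raise the amplitude to a level that does not depend on the function. This yields logic gates that can be connected in cycles.

### A.1 The tractable case

The operator $\mathcal B_F$ is $\gamma L$-Lipschitz, so it is a contraction when $\gamma L<1$.

Suppose $\gamma L\le1$, and assume without loss of generality that $\varepsilon\le b$. Let $Q^\circ$ be the promised fixed point and put $\tau=\varepsilon/(4b)$. Iterate $Q_{t+1}=(1-\tau)\mathcal B_F[Q_t]$ from $Q_0=0$. Then
$$\|Q_{t+1}-Q^\circ\|\le(1-\tau)\|Q_t-Q^\circ\|+\tau b.$$
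Hence $\|Q_t-Q^\circ\|\le b$, and both $Q_t$ and $\mathcal B_F[Q_t]$ have norm at most $2b$. The iteration contracts by $1-\tau$, so
$$\|\mathcal B_F[Q_t]-Q_t\|\le2b(1-\tau)^t+2b\tau.$$
This is at most $3\varepsilon/4$ after $O(\tau^{-1}\log\tau^{-1})$ steps. Rounding errors of $\tau\varepsilon/16$ per step move the iterates by at most $\varepsilon/16$, so both output requirements still hold. This proves part 1.

### A.2 Gadgets

Assume the hypotheses of part 2. Choose $N$ so that $g=\gamma N/(N+1)$ satisfies $gL>1$. By Lemma 3.1, we may work with general instances of discount $g$.

Let $U$ be the largest open set on which $F$ is $C^2$. It is invariant under shifts and row permutations. Since $F$ is locally Lipschitz and $U$ has full measure, $L=\sup_U\|\nabla F_1\|_1$. For the same reason, the signs of the partial derivatives on $U$ determine monotonicity. Fix $Z\in U$ with
$$\lambda:=g\|\nabla F_1(Z)\|_1>1,$$
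and shift it so that $F_1(Z)=0$.

The argument below uses finitely many base points, their row permutations, and one line segment. All of them depend only on $F$ and $g$. Choose $R$ so that they have norm at most $R-1$. Given $b\ge1$, let $I$ be a compact interval containing $[-1,1]$ and all values $F_1(X)$ with $\|X\|\le3b$.

A **gadget** is a finite acyclic instance with one additional input state. Only member 1 may move to this state, and its target there is an externally supplied number $x\in I$. Backward induction gives values $Q(s;x)$ that are continuous in $x$. We require $\|Q(s;x)\|\le R$ for all $s$ and all $x\in I$. Evaluating the Bellman equations at $x=0$ shows that all rewards are bounded by $R+\max_{\|X\|\le R}\|F(X)\|$. This bound does not depend on $b$.

**Lemma A.1.** *There is $\delta\in(0,\frac12]$ such that, for every continuous $h:I\to[0,1]$, some gadget has a state $s$ with $|F_1(Q(s;x))-\delta h(x)|\le\delta/50$ for all $x\in I$.*

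*Proof.* Let $\mathcal G_i\subset C(I)$ consist of all functions obtained as a constant plus a subprobability mixture of member $i$'s targets in some gadget. For $i=1$ the mixture may include the input, so $\mathcal G_1$ contains the identity. Each $\mathcal G_i$ is convex, contains zero, and is closed under adding constants.

Appending one state to a union of gadgets gives the following closure property. If $f_{j,a}\in\mathcal G_j$ for all $j,a$, and $\|X+gf(x)\|\le R$ on $I$, then
$$x\mapsto F_i(X+gf(x))\quad\text{belongs to }\mathcal G_i\text{ for every }i.\tag{4}$$
Let $\mathcal K_i$ be the uniform closure of $\bigcup_{t>0}t\,\mathcal G_i$. It is a closed convex cone.

*Step 1: $\mathcal K_1$ is a linear space.* Suppose that $\partial F_i/\partial X_{j,a}=\sigma\ne0$ at a base point $Y\in U$. Let $E_{j,a}$ be the corresponding unit matrix. For $f\in\mathcal G_j$,
$$\frac{F_i(Y+gtf(x)E_{j,a})-F_i(Y)}{gt}\longrightarrow\sigma f(x)$$
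uniformly as $t\downarrow0$. By (4), $\operatorname{sign}(\sigma)\mathcal K_j\subset\mathcal K_i$. If $i\ne j$, symmetry extends this inclusion to all ordered pairs of distinct members, so it is an equality.

The entries of $\nabla F_1(Z)$ sum to one by shift equivariance, while their absolute values sum to more than one. So one entry is negative. There are three cases.

- Some partial derivative of $F_1$ in its own row is negative somewhere on $U$. Then $-\mathcal K_1\subset\mathcal K_1$. This case includes $K=1$.
- There is no such derivative, and $K\ge3$. The negative entry lies in another row, so $\mathcal K_1=-\mathcal K_2=\mathcal K_3=-\mathcal K_1$.
- There is no such derivative, and $K=2$. Again $\mathcal K_1=-\mathcal K_2$. Since $F$ is not antagonistic, some derivative of $F_1$ in row 2 is positive somewhere. Hence also $\mathcal K_1=\mathcal K_2$.

In every case $\mathcal K_1$ is a linear space. If $F_1$ depends on another row, then all $\mathcal K_i$ coincide, and we call all members *active*. Otherwise only member 1 is active.

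*Step 2: $\mathcal K_1=C(I)$.* We follow the argument of Leshno et al. (1993). By regularity and symmetry, some function $\varphi(t)=F_i(Y+tE_{1,a})$ is not a polynomial on some interval $(-T,T)$. The member $i$ is active, because $F_i$ depends on row 1. By (4), the function $x\mapsto\varphi(t+\alpha x)$ lies in $\mathcal K_1$ for all $|t|<T$ and all sufficiently small $\alpha\ge0$.

For a smooth function $\rho$ with compact support in $(-T,T)$, put $\psi(y)=\int\varphi(t+y)\rho(t)\,dt$. Approximation by Riemann sums shows that $x\mapsto\psi(\alpha x)$ lies in $\mathcal K_1$. Taking $n$-th difference quotients in $\alpha$ at zero gives $\psi^{(n)}(0)x^n\in\mathcal K_1$.

For each $n$, some $\rho$ has $\psi^{(n)}(0)\ne0$. Otherwise the $n$-th distributional derivative of $\varphi$ would vanish on $(-T,T)$, making $\varphi$ a polynomial there. Thus $\mathcal K_1$ contains all polynomials, and Weierstrass' theorem completes the step.

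*Step 3: amplification.* Choose $C>0$ and $t_0\in(0,1]$ such that
$$|F_1(Z+W)-\nabla F_1(Z)\cdot W|\le C\|W\|^2\qquad\text{for }\|W\|\le t_0.$$
Let $P(t,e)$ be the statement that, for each active $i$, both $th$ and $-th$ are within $te$ of elements of $\mathcal G_i$. By Step 2 and convexity, $P(t,1/100)$ holds for all sufficiently small $t>0$.

Suppose that $P(t,e)$ holds with $e\le1$ and $2t\le t_0$. Apply (4) at $Z$. In entry $(j,a)$, use the approximation of $\pm th$ whose sign is that of $\partial F_1/\partial X_{j,a}(Z)$. Use zero where this derivative vanishes. The perturbation has norm at most $2t$, so the output is within $\lambda te+4Ct^2$ of $\lambda th$. Reversing signs and permuting rows handles $-h$ and the other active members. Therefore
$$P(t,e)\ \Longrightarrow\ P(\lambda t,\ e+4Ct).$$

Fix $\delta\le t_0/2$ with $4C\delta/(\lambda-1)\le1/100$. This choice does not depend on $h$. Start from $t=\delta\lambda^{-n}$ with $n$ large, and apply the implication $n$ times. The final relative error is at most $1/100+4C\delta/(\lambda-1)\le1/50$. The last state appended for member 1 and the sign $+$ is the required state. ∎

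### A.3 The reduction

We use the following result.

**Theorem A.2** (Deligkas et al., 2022). *The following problem, Pure-Circuit, is PPAD-complete. We are given nodes and gates, with each node the output of exactly one gate. We must label the nodes with $0$, $1$ or $\bot$ so that every gate is satisfied:*

- *A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.*
- *A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.*

Take continuous functions $h_0,h_1,h_2:I\to[0,1]$ as follows.

| Function | Equals $0$ for | Equals $1$ for |
|---|---|---|
| $h_0$ | $x\ge0.4\delta$ | $x\le0.1\delta$ |
| $h_1$ | $x\le0.1\delta$ | $x\ge0.5\delta$ |
| $h_2$ | $x\le0.5\delta$ | $x\ge0.9\delta$ |

Lemma A.1 gives three fixed gadgets. They are finite and acyclic, and $F$ is uniformly continuous on bounded sets. We can therefore round their data to rationals and choose $\varepsilon\in(0,1]$ with the following property. For every input $x\in I$, any solution with residual at most $\varepsilon$ has norm at most $R+1$, and its output is within $\delta/20$ of $\delta h_k(x)$.

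Given a Pure-Circuit instance, create one gadget for each node $u$. Write $\omega_u$ for member 1's target at its output state.

- The output of a NOR gate uses $h_0$. Transitions to its input state are split equally between the output states of the two input nodes, so $x=(\omega_u+\omega_{u'})/2$.
- The outputs of a PURIFY gate use $h_1$ and $h_2$, both with $x=\omega_u$.

The gadgets define a continuous self-map of the cube $[-\delta/20,21\delta/20]^{\text{nodes}}$. By Brouwer's theorem, the instance has an exact fixed point of norm at most $R+1$. This fixed point extends to the extra states of Lemma 3.1 by one Bellman update. Its norm and all rewards are then bounded by a constant $b_0\ge1$ that does not depend on $b$. So the promise holds for $b\ge b_0$.

Now take any solution of the fixed-point problem. Its norm is at most $3b$, so all gadget inputs lie in $I$, and the output guarantee applies. Evaluate each $\omega_u$ to constant precision and assign labels so that:

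- $u$ gets $0$ whenever $\omega_u\le0.05\delta$, and only if $\omega_u\le0.1\delta$;
- $u$ gets $1$ whenever $\omega_u\ge0.95\delta$, and only if $\omega_u\ge0.9\delta$;
- all remaining nodes get $\bot$.

At a NOR gate, two zero inputs give $x\le0.1\delta$. An input labelled $1$ gives $x\ge(0.9-0.05)\delta/2>0.4\delta$. In both cases the output label is correct.

At a PURIFY gate, the first output is $1$ if $x\ge0.5\delta$, and the second is $0$ if $x\le0.5\delta$. An input labelled $0$ or $1$ is copied to both outputs. The labels therefore solve Pure-Circuit, which proves Theorem 4.1. ∎

## B Proof of the Accuracy Threshold

**Part 1.** At a fixed point,
$$Q^{(i)}-Q^*=(\Pi_iQ^*-Q^*)+\gamma\,\Pi_ip\,\big(F_i(Q)-V^*\big).$$
Let $u,l\ge0$ be the least numbers with $Q^*-l\le Q^{(i)}\le Q^*+u$ for all $i$. Then $D(Q(s))\le u+l$ at every state, and (2) gives
$$u\le\eta+\gamma\big(u+\lambda^+(u+l)\big),\qquad l\le\eta+\gamma\big(l+\lambda^-(u+l)\big).$$
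Adding these inequalities yields $u+l\le2\eta/(1-\gamma\Lambda)$.

**Part 2.** By scaling, shifting and permuting, we can choose matrices $Y^\pm$ with $D(Y^\pm)\le1$ and numbers $\alpha^\pm\ge0$ such that
$$\max_a\max_jY^+_{j,a}=0,\qquad\max_a\min_jY^-_{j,a}=0,\qquad F_1(Y^\pm)=\pm\alpha^\pm,$$
and $\gamma(1+\alpha^++\alpha^-)>1$. If $\lambda^+$ or $\lambda^-$ is zero, take the corresponding matrix to be zero. Choose $g$ in Lemma 3.1 so that $\mu:=g(1+\alpha^++\alpha^-)>1$.

We build an acyclic instance with discount $g$ and states $s_k^{i,\pm}$, for $0\le k\le n$ and $i\in[K]$. Member $i$ will have target $u_k$ at $s_k^{i,+}$ and target $-l_k$ at $s_k^{i,-}$. Put $d_k=u_k+l_k$.

At $s_0^{i,\pm}$, all members terminate with reward $\pm d_0/2$. Thus $u_0=l_0=d_0/2$.

Given level $k$, define $s_{k+1}^{1,\pm}$ so that their rewards and values are as follows.

| State | Common reward of action $a$ | Value $Q^{(j)}(s,a)$ |
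|---|---|---|
| $s_{k+1}^{1,+}$ | $gd_k\max_iY^+_{i,a}$ | $g(u_k+d_kY^+_{j,a})$ |
| $s_{k+1}^{1,-}$ | $gd_k\min_iY^-_{i,a}$ | $g(-l_k+d_kY^-_{j,a})$ |

This is possible because $D(Y^\pm)\le1$ places each value minus its reward in $[-gl_k,gu_k]$. Member $j$ obtains that difference by moving to a suitable mixture of $s_k^{j,+}$ and $s_k^{j,-}$. Define the states for the other members by permuting rows. Homogeneity and shift equivariance give
$$u_{k+1}=g(u_k+\alpha^+d_k),\qquad l_{k+1}=g(l_k+\alpha^-d_k),\qquad d_{k+1}=\mu d_k.$$

Add a root state. Action 1 has reward zero and takes member $j$ to $s_n^{j,-}$. Every other action has reward $-gd_n/2$ and takes member $j$ to $s_n^{j,+}$. Each member then values action 1 at $-gl_n$, and every other action at $-gl_n+gd_n/2$.

Apply Lemma 3.1, with $r^0=0$ at level zero and $r^0$ equal to the common reward elsewhere. In the resulting MDP, the original states terminate and have largest reward zero, so $V^*=0$ on them. Consequently $Q^*$ equals the immediate reward at every state. It is constant on every cell above level zero, and the representation error is $d_0/2$. The instance is acyclic, so its fixed point is unique.

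Let $C=\max\{1,\|Y^+\|,\|Y^-\|\}$ and $d_0=\mu^{-n}/C$. Then $d_n=1/C$, and all rewards lie in $[-1,1]$. The representation error is at most $\eta$ for some $n=O(\log(1/\eta))$. Every greedy action at the root loses $\Delta=g/(2C)$. ∎

## C Constants of the Unbiased Soft Update

We prove Lemma 5.1. Mellowmax is jointly continuous on $[0,\infty]\times\mathbb R^A$, and is strictly increasing in $\beta$ on nonconstant rows. The average mellowmax of the rows is at most $v(X)$ at $\beta=0$ and at least $v(X)$ at $\beta=\infty$. So a root exists, and it is unique unless every row is constant. In that case $F$ does not depend on the root. Compactness of $[0,\infty]$ now shows that $F$ is continuous.

The rule is clearly symmetric and bounded. Shifting a row leaves the root unchanged, so the rule is member-wise. Multiplying $X$ by $t>0$ divides the root by $t$, so it is homogeneous. It can be evaluated by bisection on $\beta$.

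**Upper bound and regularity.** Remove the finitely many hyperplanes on which two actions tie, either in a row or in the mean row. Let $a^*$ maximize the mean row, and let $e_a$ denote a unit vector. If $a^*$ maximizes every row, then $\beta=\infty$ and $F_i=X_{i,a^*}$ locally.

Otherwise $w=1/\beta$ lies in $(0,\infty)$. Let $\pi_j\propto\exp(X_j/w)$, and let $k_j>0$ be its Kullback–Leibler divergence from the uniform distribution. Then
$$d\operatorname{mm}_{1/w}(X_j)=\pi_j\cdot dX_j-k_j\,dw.$$
By the implicit function theorem, $w$ is smooth and
$$dw=\frac{\sum_j(\pi_j-e_{a^*})\cdot dX_j}{\sum_jk_j}.$$
For $\kappa=1$, put $\theta_i=k_i/\sum_jk_j$. We obtain
$$dF_i=\big((1-\theta_i)\pi_i+\theta_ie_{a^*}\big)\cdot dX_i-\theta_i\sum_{j\ne i}(\pi_j-e_{a^*})\cdot dX_j.$$
Hence $\|\nabla F_i\|_1\le1+2(K-1)$.

For $\kappa<1$, the divergence at temperature $w/\kappa$ is at most $k_i$. The same calculation gives $\|\nabla F_i\|_1\le1+2K/\kappa$. By continuity, these bounds are global Lipschitz bounds.

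Along the line where $X_1=te_1$ and the other rows are zero, $F_1=\max(t,0)$. This is not a polynomial, so $F$ is regular.

**Lower bound on $L$.** Put $t=1/(2(K-1))$. Let $X_1=e_1-t\mathbf 1$, and let $X_j=t\mathbf 1-2te_1$ for $j>1$. The mean row is constant, so $\beta=0$ and $F_1(X)=1/A-t$. Let $Y_1=e_1$, with all other rows zero. Then $F_1(Y)=1$ and $\|X-Y\|=t$. Therefore $L\ge1+(1-1/A)/t$.

**Lower bound on $\Lambda$.** Let the first column of $X$ be zero. In every other column, put $-(K-1)/K$ in row 1 and $1/K$ in the other rows. Then $D(X)=1$ and $\max_a\min_jX_{j,a}=0$. The mean row is constant, so $\beta=0$ and $F_1(X)=-(1-1/K)(1-1/A)$. ∎

## D Arbitrary Temperature Schedules

We prove Theorem 5.3.

**The case $c\le c^*$.** Let $G$ be UQL with $\kappa=1$, and use
$$F_i(X)=(1-c)\max_aX_{i,a}+c\,G_i(X).$$
This value lies between the row mean and the row maximum. Its average bias is exactly $(1-c)J(X)$. By Lemma 5.1, $\gamma L\le\gamma(1+2c(K-1))\le1$. Part 1 of Theorem 4.1 gives the result.

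**The case $c>c^*$.** Choose $g$ in Lemma 3.1 so that
$$\lambda:=\frac{2gc(K-1)}{1-g}>1.$$
We build an instance with discount $g$ and rewards in $[-1,1]$. For $\varepsilon\le1$, all values in (3) are then bounded by $2/(1-g)$. Below, $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$ and $A\to\infty$, uniformly over circuits and solutions.

*Units.* A unit owned by member $i$ is a state $s$ at which actions $2,\dots,A$ are identical. The owner stays at $s$ under every action. It receives reward $0$ for action 1 and $-1$ otherwise.

For $j\ne i$, let $z_j$ be the value of $r_j+gp_jV^{(j)}$ at action 2 minus its value at action 1. By default, member $j$ terminates with zero reward, so $z_j=0$. The unit's *signal* is $W(s)=-V^{(i)}(s)$.

Let $y_j=\max_aQ^{(j)}(s,a)-V^{(j)}(s)\ge0$. Condition (3) gives
$$y_i=(1-g)W(s)+o(1),\qquad cKJ-o(1)\le\sum_jy_j\le2KJ+o(1),$$
where
$$KJ=\sum_{j\ne i}z_j^+-\Big(\sum_{j\ne i}z_j-1\Big)^++o(1).$$
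If $z_j\ge-o(1)$, then $y_j\le z_j/A+o(1)=o(1)$, because $V^{(j)}(s)$ is at least the row mean. It follows that $W(s)\ge-o(1)$ always, and that
$$\begin{aligned}
\text{all }z_j\le o(1)&\ \Longrightarrow\ W(s)=o(1),\\
\text{all }z_j\ge-o(1)&\ \Longrightarrow\ W(s)\ge\frac{c}{1-g}\min\Big\{1,\sum_{j\ne i}z_j\Big\}-o(1).
\end{aligned}\tag{5}$$

*Wires.* A wire consists of two units $s_i,\bar s_i$ owned by each member $i$. It *carries $1$ with strength $h$* if $W(s_i)\ge h-o(1)$ and $W(\bar s_i)=o(1)$ for every $i$. It carries $0$ if the roles of $s_i$ and $\bar s_i$ are reversed. Put $h^*=1/(2K)$.

*Amplifiers.* Given a wire and a strength $h\le h^*$, define a new wire as follows. At its unit $s_i'$, each member $j\ne i$ moves to $s_j$ with reward zero under action 1. Under the other actions it moves to $\bar s_j$ with reward $gh$. Thus
$$z_j=g\big(h+W(s_j)-W(\bar s_j)\big).$$
At $\bar s_i'$, exchange $s_j$ and $\bar s_j$.

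Suppose the old wire carries a bit with strength $h$. On the matching side of the new wire, all $z_j\ge2gh-o(1)$. On the other side, all $z_j\le o(1)$. Since $2gh(K-1)\le1$, (5) shows that the new wire carries the same bit with strength $\lambda h$.

*Comparators.* Let $x$ be the signal of one unit owned by member 1, or the average of two such signals. Fix a threshold $\theta\in(0,h^*)$ and define a new wire.

- At $s_i$ with $i\ne1$, member 1 moves uniformly to the input units under action 1. Otherwise it terminates with reward $-g\theta$. This gives $z_1=g(x-\theta)$.
- At $\bar s_i$ with $i\ne1$, exchange these two alternatives. This gives $z_1=g(\theta-x)$.
- At $s_1$, member 2 moves to $s_2$ under action 1 and otherwise terminates, with zero rewards. This gives $z_2=gW(s_2)$. Define $\bar s_1$ from $\bar s_2$ in the same way.

Suppose that $|x-\theta|\ge h^*/10$. By (5), the wire carries $\mathbf 1\{x>\theta\}$ with some fixed positive strength. Choose a constant $n$ such that $h^*\lambda^{-n}$ is below this strength. Appending $n$ amplifiers raises the strength to $h^*$.

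*Gates.* Represent each Pure-Circuit node by a wire. Label the node $0$ if $W(s_1)\le0.1h^*$, label it $1$ if $W(s_1)\ge0.9h^*$, and label it $\bot$ otherwise.

For NOR, compare the average input signal with $0.25h^*$, and exchange the two sides of the output wire. Two zero inputs give $x\le0.1h^*$. An input labelled $1$ gives $x\ge0.45h^*-o(1)$. Both cases produce the correct label.

For PURIFY, use two comparators with thresholds $0.3h^*$ and $0.7h^*$. Every $x$ is at least $h^*/10$ away from one of the thresholds, so at least one output is a bit. An input labelled $0$ or $1$ is copied by both comparators.

Each gate has constant size, and its guarantee depends only on the values of its input signals. The $o(1)$ terms therefore do not accumulate across gates. Fix $A$ large enough and $\varepsilon$ small enough. Then every solution of (3) yields a solution of Pure-Circuit. Theorem A.2 and Lemma 3.1 complete the proof. ∎

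## E Characterization of the Ensemble Mean

We prove Theorem 5.4. The first step is a quantitative form of the fact that shift-equivariant non-expansions are monotone (Crandall & Tartar, 1980).

The Lipschitz map $F$ is differentiable almost everywhere. The entries of $\nabla F_i$ sum to one, and their absolute values sum to at most $L$. So the negative entries have total mass at most $(L-1)/2$.

Let $C_a$ be the open convex set on which $a$ is the unique maximizer of the mean row. On $C_a$, equation (1) shows that $\sum_iF_i$ depends only on column $a$. For each entry outside that column, the partial derivatives of $F_1,\dots,F_K$ thus sum to zero. Their total absolute mass, over all such entries and all members, is twice their negative mass. It is therefore at most $K(L-1)$.

Integrate along almost every segment in $C_a$ parallel to $X-Y$, and use continuity. This gives
$$\frac1K\sum_i|F_i(X)-F_i(Y)|\le(L-1)\|X-Y\|\tag{6}$$
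whenever $X,Y\in\overline{C_a}$ agree in column $a$.

Given $X\in\overline{C_a}$, let $Y$ keep column $a$ and have all other entries equal to $v(X)$. Let $Y'$ have every entry equal to $v(X)$. Both $Y$ and $Y'$ belong to $\overline{C_{a'}}$ for every action $a'$.

Apply (6) to the pair $(X,Y)$ using column $a$, and to the pair $(Y,Y')$ using any other column. Each distance is at most $\|X-v(X)\|$. Symmetry and (1) give $F_i(Y')=v(X)$, which proves the stated inequality.

Finally, suppose that $F$ is member-wise and $K\ge2$. Take constant rows, with equally many equal to $1$ and to $-1$, and one zero row if $K$ is odd. Then $v(X)=0$ and $\|X\|=1$, and each $F_i$ equals the constant in row $i$. The inequality gives $2/3\le2(L-1)$, so $L\ge4/3$. ∎
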